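# Exact zones of moderate deviations for bootstrap empirical measures

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

For sums of i.i.d. random variables, the zone in which the moderate deviation principle (MDP) holds is known exactly [3, 8, 11]. Empirical processes are treated in [3, 19]. The aim of this paper is to find the exact zones for Efron's bootstrap, both conditionally on the sample and jointly with it.

Large deviation principles (LDP) for the bootstrap are proved in [6, 13, 16]. Wood [18] described how the bootstrap approximation to the tail of a sample mean breaks down for laws without exponential moments. The closest work is that of Ermakov [9]. He proved an almost sure conditional MDP for deviations of order $a_n$ of the bootstrap empirical measure, for square integrable test functions satisfying

$$\sum_n P(|f|>\varepsilon/a_n)<\infty\quad\text{for all }\varepsilon>0. \tag{1.1}$$

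He also proved a conditional MDP in probability and a joint MDP, again under tail conditions at the level $1/a_n$. We know of no later weakening of these conditions.

We show that the correct level is

$$T_n=\frac{\log(na_n^2)}{a_n}.$$

Suppose that $a_n$ is nonincreasing and the resample has size $n$. Then the conditional MDP holds almost surely, or in probability, if and only if $\max_{i\le n}|f(X_i)|/T_n\to0$ in the same sense. The joint MDP holds if and only if this convergence is superexponential. Typical zones are as follows.

| Test functions | MDP | Zone obtained in [9] | Exact zone |
|---|---|---|---|
| all of $L^t$, $t>2$ | conditional | $o(n^{-1/t})$ | $O(n^{-1/t}\log n)$ |
| tail $e^{-x^\gamma}$, $\gamma<1$ | conditional | $o((\log n)^{-1/\gamma})$ | $o((\log n)^{1-1/\gamma})$ |
| tail $e^{-x^\gamma}$, $\gamma\ge1$ | conditional | $o((\log n)^{-1/\gamma})$ | $o(1)$ |
| tail $e^{-x^\gamma}$ | joint | $o(n^{-1/(2+\gamma)})$ | $o(n^{-1/(2+\gamma)}(\log n)^{\gamma/(2+\gamma)})$ |

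We prove three further results. The first is a criterion for general resample sizes that needs no monotonicity. The second gives the exact upper exponent of a bootstrap tail probability when the MDP fails. The third characterizes the conditional MDP in the supremum norm over a class of functions, and is a moderate deviation counterpart of the Giné–Zinn theorem [10].

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on a measurable space $S$, and let $\widehat P_n$ be the empirical measure of $X_1,\dots,X_n$. Let $P_n^*$ be the empirical measure of $k_n$ draws $X_1^*,\dots,X^*_{k_n}$ made with replacement from the sample. Put

$$Z_n=\frac{P_n^*-\widehat P_n}{a_n},\qquad U_n=\frac{\widehat P_n-P}{a_n},\qquad v_n=k_na_n^2,\qquad w_n=na_n^2,\qquad \ell_n=\log w_n .$$

Throughout we assume that

$$0<a_n\to0,\qquad v_n\to\infty,\qquad w_n\to\infty .$$

The last condition follows from the second when $k_n\le Cn$, as is assumed in [9]. We consider only $n\ge n_0$, where $n_0$ is chosen so that $\ell_n\ge2$ for these $n$. The function $a\mapsto a^{-1}\log(na^2)$ decreases for $na^2\ge e^2$. Hence $T_n=\ell_n/a_n$ is nondecreasing whenever $a_n$ is nonincreasing.

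Section 2 contains the conditional results, Section 3 the joint MDP, and Section 4 the uniform MDP. They are proved in Sections 5, 6 and 7 respectively.

We use the following notation:

- $Qf=\int f\,dQ$ and $Q[f;A]=\int_Af\,dQ$;
- $\mathbb P^*$ and $\mathbb E^*$ are probability and expectation given the sample;
- $C$ is a positive constant that may change from line to line.

## 2. Conditional MDP for bootstrap empirical measures

### 2.1. Topology and rate function

Let $\Theta$ be a linear space of measurable functions with $Pf^2<\infty$ that contains all bounded measurable functions. Let $\Lambda_{0\Theta}$ be the space of finite signed measures $G$ such that $G(S)=0$ and $\int|f|\,d|G|<\infty$ for $f\in\Theta$. It carries the $\tau_\Theta$-topology, generated by the maps $G\mapsto Gf$, $f\in\Theta$.

Put $\rho^2(G)=\frac12P(dG/dP)^2$ if $G\ll P$, and $\rho^2(G)=\infty$ otherwise. For a set $\Omega$, put $\rho^2(\Omega)=\inf_\Omega\rho^2$.

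### 2.2. Almost sure MDP and MDP in probability

The conditional MDP holds *almost surely* if for every $\Omega\subset\Lambda_{0\Theta}$, with probability one,

$$-\rho^2(\operatorname{int}\Omega)\le\liminf_n\frac{\log\mathbb P^*(Z_n\in\Omega)}{v_n}\le\limsup_n\frac{\log\mathbb P^*(Z_n\in\Omega)}{v_n}\le-\rho^2(\operatorname{cl}\Omega). \tag{2.1}$$

It holds *in probability* if for every $\Omega$ each subsequence has a further subsequence along which (2.1) holds almost surely.

Given the sample, $Z_n$ takes finitely many values, so $\Omega$ need not be measurable. The proofs bound $\Omega$ from inside and outside by cylinder sets. They therefore also apply to the inner and outer probabilities used in [9].

### 2.3. The exact zone

**Theorem 2.1.** *Let $a_n$ be nonincreasing. The conditional MDP holds almost surely if*

$$\sum_nP(|f|>\varepsilon T_n)<\infty\qquad\text{for all }f\in\Theta,\ \varepsilon>0. \tag{2.2}$$

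*It holds in probability if*

$$nP(|f|>\varepsilon T_n)\to0\qquad\text{for all }f\in\Theta,\ \varepsilon>0. \tag{2.3}$$

*If $\log(n/k_n)\le Cv_n$, in particular if $k_n/n$ is bounded away from zero, then each condition is also necessary for its conclusion.*

Condition (1.1) implies (2.2) and is preserved by linear combinations. So Theorem 2.1 contains Theorem 2.1 of [9]. It does not need the assumption $a_{n+1}/a_n\to1$ made there.

**Example.** Let $k_n=n$ and let $a_n$ be nonincreasing. For $0<\beta<1/2$, considering the cases $a_n<n^{-\beta}$ and $a_n\ge n^{-\beta}$ gives, for large $n$,

$$\min\{n^\beta,(1-2\beta)a_n^{-1}\log n\}\le T_n\le a_n^{-1}\log n. \tag{2.4}$$

Thus $T_n/\log n\to\infty$. If $Pe^{\delta|f|}<\infty$ for some $\delta>0$, then $f$ satisfies (2.2) with no restriction on the zone. If $P(|f|>x)=e^{-x^\gamma}$ with $\gamma<1$, then $f$ satisfies (2.2) exactly when $a_n=o((\log n)^{1-1/\gamma})$.

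Now let $\Theta=\{f:P|f|^t<\infty\}$, $t>2$. By (2.4), $a_n=O(n^{-1/t}\log n)$ is equivalent to $\liminf n^{-1/t}T_n>0$, and this implies (2.2). For nonatomic $P$ this condition is also necessary. If it fails, choose $n_j$ with $\sum_j(1+T_{n_j}^t)/n_j\le1$ and disjoint sets $A_j$ with $P(A_j)=1/n_j$. Then $f=\sum_j2T_{n_j}1_{A_j}$ belongs to $\Theta$ and violates (2.3).

### 2.4. General resample sizes

Theorem 2.1 will be deduced from a criterion that uses only the standing assumptions. For $\lambda\ge2$ let $\mathcal N_\lambda=\{n:\ell_n\le\lambda v_n\}$. Each of the following conditions is required for all $f\in\Theta$ and all $\lambda\ge2$.

**A.** For all large $n$, $\;P(a_n|f|>u)\le a_n^2e^{-\lambda u}$ whenever $1\le u\le\min(v_n,\ell_n/\lambda)$.

**B1.** $\sum_iP\big(\lambda|f|>\inf\{T_n:n\ge i,\ n\in\mathcal N_\lambda\}\big)<\infty$, where $\inf\emptyset=\infty$.

**B2.** $nP(\lambda|f|>T_n)\to0$ along $\mathcal N_\lambda$, if this set is infinite.

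**Theorem 2.2.** *The conditional MDP holds almost surely if and only if* A *and* B1 *hold. It holds in probability if and only if* A *and* B2 *hold.*

### 2.5. Outside the zone

**Theorem 2.3.** *Let $a_n$ be nonincreasing and $\ell_n=o(v_n)$. Let $f$ have variance $\sigma^2\in(0,\infty)$ under $P$, and put*

$$c=\inf\Big\{s>0:\sum_nP(f>sT_n)<\infty\Big\}\in[0,\infty].$$

*Then, almost surely, for all $x>0$,*

$$\limsup_n\frac{\log\mathbb P^*(Z_nf\ge x)}{v_n}=-H(x),\qquad
H(x)=\begin{cases}x^2/(2\sigma^2),&x\le\sigma^2/c,\\ x/c-\sigma^2/(2c^2),&x>\sigma^2/c.\end{cases}$$

Here $1/0=\infty$ and $1/\infty=0$. For example, let $k_n=n$, $P(f>x)=e^{-x^\gamma}$ with $\gamma<1$, and $a_n=\kappa(\log n)^{1-1/\gamma}$. Then $c=\kappa$. At this scale the exponent is Gaussian up to $\sigma^2/\kappa$ and linear beyond it.

## 3. MDP for the joint distribution of empirical and bootstrap empirical measures

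Let $k_n/n\to\nu\in(0,\infty)$. The *joint MDP* is the LDP for $(Z_n,U_n)$ in $\Lambda_{0\Theta}^2$ with speed $w_n$ and rate function $(G_2,G_1)\mapsto\nu\rho^2(G_2)+\rho^2(G_1)$. Lower bounds refer to inner probability and upper bounds to outer probability.

**Theorem 3.1.** *Let $a_n$ be nonincreasing. The joint MDP holds if and only if*

$$w_n^{-1}\log\big(nP(|f|>\varepsilon T_n)\big)\to-\infty\qquad\text{for all }f\in\Theta,\ \varepsilon>0. \tag{3.1}$$

Theorem 3.1 of [9] assumes (3.1) with $1/a_n$ in place of $\varepsilon T_n$. It also allows certain nonmonotone $a_n$ and sampling laws depending on $n$, which we do not treat.

**Example.** If $P(|f|>x)=e^{-x^\gamma}$, then (2.4) shows that $f$ satisfies (3.1) exactly when

$$a_n=o\big(n^{-1/(2+\gamma)}(\log n)^{\gamma/(2+\gamma)}\big).$$

**Remark.** Theorem 3.2 of [9] shows that repeated draws of large observations can destroy the unconditional MDP. Our necessity proofs use the same mechanism. In the example following that theorem, the sign of $\delta$ has to be reversed for its hypotheses to hold. It then agrees with the example above.

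## 4. Conditional MDP in uniform norms

Let $\mathcal C$ be a countable class of measurable functions with $Pf=0$ and $Pf^2<\infty$. Centering the functions does not affect $Z_n$ or $U_n$. Suppose that the envelope $F=\sup_{\mathcal C}|f|$ is finite everywhere.

We regard $Z_n$ and $U_n$ as elements of $\ell^\infty(\mathcal C)$, with norm $\|z\|=\sup_{\mathcal C}|z(f)|$. Put

$$I(z)=\inf\{\tfrac12Ph^2:\ h\in L^2(P),\ P(fh)=z(f)\text{ for all }f\in\mathcal C\}.$$

Such norms are in general not $\tau_\Theta$-continuous on signed measures, because every $\tau_\Theta$-neighbourhood of zero contains a subspace of finite codimension. The next theorem therefore needs a separate proof.

**Theorem 4.1.** *Let $a_n$ be nonincreasing, $w_n$ nondecreasing, and $k_n/n\to\nu\in(0,\infty)$. The following are equivalent.*

(a) *The function $I$ has compact level sets and, almost surely, the conditional laws of $Z_n$ satisfy the LDP in $\ell^\infty(\mathcal C)$ with speed $v_n$ and rate function $I$.*

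(b) *The class $\mathcal C$ is totally bounded in $L^2(P)$, $\|U_n\|\to0$ in probability, and*

$$\sum_nP(F>\varepsilon T_n)<\infty\qquad\text{for all }\varepsilon>0. \tag{4.1}$$

For a Donsker class the first two conditions in (b) hold automatically. In that case (4.1) plays the role that $PF^2<\infty$ plays in the almost sure bootstrap central limit theorem [10].

**Example.** Let $S=\mathbb R$, $\kappa>0$ and $\mathbb E|X_1|^{2\kappa}<\infty$. Consider the weighted Kolmogorov–Smirnov norm $\sup_x(1+|x|^\kappa)|G((-\infty,x])|$. It is generated by the functions $(1+|x|^\kappa)1_{(-\infty,x]}$ for rational $x<0$ and $(1+|x|^\kappa)1_{(x,\infty)}$ for rational $x\ge0$. They form a VC-subgraph class with square integrable envelope, hence a Donsker class. After centering, the envelope differs from $|\cdot|^\kappa$ by a bounded function. So (a) holds if and only if $\sum_n\mathbb P(|X_1|^\kappa>\varepsilon T_n)<\infty$ for all $\varepsilon>0$.

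## 5. Proofs of Theorems 2.1–2.3

We first reduce the problem to finite dimension by the compactness argument of [2, 9]. For $f\in\Theta^d$ with covariance matrix $R_f$, put

$$I_f(z)=\sup_t\big(t'z-\tfrac12t'R_ft\big)=\min\{\rho^2(G):Gf=z\}.$$

The equality follows by projecting $dG/dP$ on the span of the functions $f_i-Pf_i$.

**Lemma 5.1.** *If $0\le r<\rho^2(\operatorname{cl}\Omega)$, there are $f\in\Theta^d$ and a closed set $A\subset\mathbb R^d$ with $\Omega\subset\{G:Gf\in A\}$ and $\inf_AI_f\ge r$. If $r>\rho^2(\operatorname{int}\Omega)$, there are $f$ and an open set $O$ with $\{G:Gf\in O\}\subset\Omega$ and $\inf_OI_f<r$. The same holds on $\Lambda_{0\Theta}^2$ for the joint rate function.*

*Proof.* The set $\{\rho^2\le r\}$ is a continuous image of a weakly compact subset of $L^2(P)$, so it is compact. Cover it by finitely many open cylinders disjoint from $\Omega$, and take the complement of their union. For the second assertion, take a cylinder neighbourhood, contained in $\Omega$, of a point $G\in\operatorname{int}\Omega$ with $\rho^2(G)<r$. The product case is identical. ∎

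Let $\mu_n$ be nonrandom probability measures, where $n$ may run through a subsequence. Let $\xi_1,\dots,\xi_{k_n}$ be i.i.d. with law $\mu_n$, and put

$$\Delta_nf=(k_na_n)^{-1}\sum_l\big(f(\xi_l)-\mu_nf\big).$$

We use two conditions on a square integrable function $f:S\to\mathbb R^d$.

**R.** $\mu_nf\to Pf$, $\ \mu_nff'\to Pff'$, and $\lim_{K\to\infty}\limsup_n\mu_n[|f|^2;|f|>K]=0$.

**T.** For every $\lambda$ and all large $n$, $\ \mu_n(a_n|f|>u)\le a_n^2e^{-\lambda u}$ whenever $1\le u\le v_n$.

By the strong law, R holds almost surely for $\mu_n=\widehat P_n$. If T holds for all $f\in\Theta$, then it holds for all $f\in\Theta^d$, since $|f|\le\max_i|\sqrt d\,f_i|$.

We also need two elementary facts. First, let $g_n$ be real functions such that $\mu_ng_n^2$ is bounded, the $\mu_n$-variance of $g_n$ tends to $s^2$, and

$$\lim_{K\to\infty}\limsup_n\mu_n\big[g_n^2e^{a_ng_n^+};|g_n|>K\big]=0. \tag{5.1}$$

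Then

$$a_n^{-2}\log\mu_ne^{a_n(g_n-\mu_ng_n)}\to s^2/2. \tag{5.2}$$

This follows from $e^y=1+y+\frac12y^2\phi(y)$, where $\phi$ is continuous, $\phi(0)=1$ and $0<\phi(y)\le e^{y^+}$.

Second, for $p\le1/2$ and $0\le j\le k$,

$$\binom kjp^j(1-p)^{k-j}\ge(kp/j)^je^{-2kp}, \tag{5.3}$$

where $(kp/j)^j=1$ for $j=0$.

Part (i) of the next lemma is a version of Theorem 3 of Merlevède and Peligrad [15].

**Lemma 5.2.** *Assume* R.

(i) *If* T *holds, then $\Delta_nf$ satisfies the LDP with speed $v_n$ and rate function $I_f$.*

(ii) *Let $d=1$. If $\limsup_nv_n^{-1}\log\mathbb P(|\Delta_nf|\ge x)\le-\kappa x^2$ for some $\kappa>0$ and all $x\in\mathbb N$, then* T *holds.*

*Proof.* (i) Put $f_n=f1\{a_n|f|\le v_n\}$. For every $\lambda$, the probability that $f(\xi_l)\ne f_n(\xi_l)$ for some $l$ is eventually at most $v_ne^{-\lambda v_n}$. Also $|\mu_n(f-f_n)|\le a_n\mu_n|f|^2/v_n=o(a_n)$. So $\Delta_nf$ and $\Delta_nf_n$ are exponentially equivalent.

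For $t\in\mathbb R^d$, any $\lambda$ and large $n$,

$$\mu_n\big[|f_n|^2e^{|t|a_n|f_n|};|f_n|>K\big]\le e^{|t|}\mu_n[|f|^2;|f|>K]+\sum_{u=1}^\infty(u+1)^2e^{|t|(u+1)-\lambda u}.$$

The series tends to zero as $\lambda\to\infty$. Hence $g_n=t'f_n$ satisfies (5.1), and (5.2) gives

$$v_n^{-1}\log\mathbb Ee^{v_nt'\Delta_nf_n}\to\tfrac12t'R_ft.$$

The Gärtner–Ellis theorem [7, Theorem 2.3.6] completes the proof of (i).

(ii) Suppose T fails. Pass to a subsequence and change the sign of $f$ if necessary. Then there are $\lambda>0$ and $u_n\in[1,v_n]$ such that $A_n=\{a_nf>u_n\}$ has measure

$$p_n=\mu_n(A_n)\ge\tfrac12a_n^2e^{-\lambda u_n}.$$

By R, $\mu_n[f^2;A_n]\to0$, so $p_n=o(a_n^2)$ and $\mu_n[f;A_n]=o(a_n)$. Therefore, under $\mu_n(\cdot\mid A_n^c)$, the function $f$ has mean $\mu_nf+o(a_n)$ and bounded variance.

Let $j=\lceil2xv_n/u_n\rceil$, so that $j\le3xv_n/u_n=o(k_n)$. Condition on the event that exactly $j$ of the $\xi_l$ lie in $A_n$. These contribute at least $2x-o(1)$ to $\Delta_nf$. By Chebyshev's inequality, the contribution of the others tends to zero in probability. Since $k_np_n/j\ge e^{-\lambda u_n}/(6x)$ and $k_np_n=o(v_n)$, inequality (5.3) gives

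$$v_n^{-1}\log\mathbb P(\Delta_nf\ge x)\ge-3x(\lambda+\log6x)-o(1).$$

For large $x$ this contradicts the hypothesis. ∎

The next lemma transfers condition A to the sample, however slowly $w_n$ grows.

**Lemma 5.3.** *Assume* A, *and fix $f\in\Theta$ and $\lambda\ge2$. Almost surely, for all large $n$,*

$$\widehat P_n(a_n|f|>u)\le a_n^2e^{-\lambda u}\qquad\text{for }1\le u\le\min(v_n,\ell_n/(4\lambda)).$$

*Proof.* For $u\le2$ this follows from R, since $\widehat P_n(a_n|f|>1)=o(a_n^2)$.

Put $p_j=P(|f|>2^j)$ and $\theta_j=4^jp_j$ for $j\ge0$. Since $Pf^2<\infty$, we have $\sum_j\theta_j<\infty$. For $m\ge2$, let $E_{jm}$ be the event that, for some $n$ with $np_j\le m\sqrt{\theta_j}$, at least $m$ of $|f(X_1)|,\dots,|f(X_n)|$ exceed $2^j$. This event is null if $p_j=0$. Otherwise, considering the largest admissible $n$, we get

$$\mathbb P(E_{jm})\le(m\sqrt{\theta_j})^m/m!\le(e\sqrt{\theta_j})^m.$$

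So $\sum_{m\ge2}\mathbb P(E_{jm})\le2e^2\theta_j$ for large $j$. By the Borel–Cantelli lemma, almost surely no $E_{jm}$ occurs once $j$ is large.

Let $u>2$ be in the stated range, and choose $j$ with $u/2<a_n2^j\le u$. Condition A with $4\lambda$ gives $p_j\le a_n^2e^{-2\lambda u}$. Also $p_j\le a_n^2\theta_j$, because $a_n2^j>1$. Taking the geometric mean,

$$np_j\le m\sqrt{\theta_j},\qquad\text{where }m=\lceil w_ne^{-\lambda u}\rceil\ge w_n^{3/4}\ge2.$$

If the asserted inequality fails at $(n,u)$, then $E_{jm}$ occurs. Since $2^j>1/a_n\to\infty$, this happens for only finitely many $n$. ∎

*Proof of Theorem 2.2.* Put $M_n=\max_{i\le n}|f(X_i)|$. Since $T_n\to\infty$, the two Borel–Cantelli lemmas show that B1 is equivalent to the following statement for all $f$ and $\lambda$:

$$\text{almost surely, }\lambda M_n\le T_n\text{ for all large }n\in\mathcal N_\lambda. \tag{5.4}$$

Condition B2 is equivalent to $\mathbb P(\lambda M_n>T_n)\to0$ along $\mathcal N_\lambda$.

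Assume A and B1. The range $\ell_n/(4\lambda)<u\le v_n$ is nonempty only if $n\in\mathcal N_{4\lambda}$. In that range, (5.4) with $4\lambda$ gives $\widehat P_n(a_n|f|>u)=0$ for large $n$. Together with Lemma 5.3, this shows that T holds almost surely for $\mu_n=\widehat P_n$. For a fixed $\Omega$, Lemma 5.1 with rational $r$ involves only countably many functions, and Lemma 5.2(i) yields (2.1).

Under A and B2, every subsequence has a further subsequence along which (5.4) holds for these countably many functions and all integer $\lambda$. The same argument then applies.

Conversely, apply the upper bound in (2.1) to the closed sets $\{G:|Gf|\ge x\}$, $x\in\mathbb N$. On them $\rho^2\ge x^2/(2Pf^2+1)$. By Lemma 5.2(ii), the almost sure MDP implies that T holds almost surely. The MDP in probability implies, by a subsequence argument, that for each $\lambda$ the inequalities in T hold at stage $n$ with probability tending to one.

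For large $n\in\mathcal N_\lambda$, condition T with $2\lambda$ and $u=\ell_n/\lambda$ gives

$$n\widehat P_n(\lambda|f|>T_n)\le1/w_n<1.$$

Hence $\lambda M_n\le T_n$. This proves B1 in the first case and B2 in the second.

Finally, suppose that A fails at points $u_n$ along a subsequence. The variable $n\widehat P_n(a_n|f|>u_n)$ is then binomial with mean $m_n>w_ne^{-\lambda u_n}\ge1$. By the Paley–Zygmund inequality, with probability at least $1/8$ it exceeds $m_n/2>w_ne^{-(\lambda+1)u_n}$. This contradicts T with $\lambda+1$ in both cases. ∎

For monotone $a_n$ we compare intermediate levels with $T_m$ for a smaller index $m$. A similar change of index is used for ordinary sums in [3, 15]. Put $N(y)=\min\{m\ge n_0:T_m\ge y\}$.

**Lemma 5.4.** *Let $a_n$ be nonincreasing, $2\le a_ny\le\ell_n$, and $m=N(y)$. Then $e^{a_ny}\le ma_n^2\le w_m$.*

*Proof.* Since $y\le T_n$, we have $m\le n$. This gives the second inequality, and also $u:=a_ny\le a_mT_m=\ell_m$. The function $x^2e^{-x}$ decreases on $[2,\infty)$, so

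$$y^2\le T_m^2=m\ell_m^2e^{-\ell_m}\le mu^2e^{-u}.$$

This is the first inequality. ∎

*Proof of Theorem 2.1.* Because $T_n$ is nondecreasing, (2.2) implies both (2.3) and B1. Clearly (2.3) implies B2.

To derive A from (2.3), let $1\le u\le\ell_n/\lambda$ and $m=N(\lambda u/a_n)$. Then $m\to\infty$ as $n\to\infty$, uniformly in $u$. By (2.3) and Lemma 5.4, for large $n$,

$$P(a_n|f|>u)\le P(\lambda|f|>T_{m-1})\le1/m\le a_n^2e^{-\lambda u}.$$

Sufficiency now follows from Theorem 2.2.

If $\log(n/k_n)\le Cv_n$, then $\ell_n=\log v_n+\log(n/k_n)\le(C+1)v_n$. So for large $\lambda$ the set $\mathcal N_\lambda$ contains all $n\ge n_0$. Conditions B1 and B2 then give (2.2) and (2.3) respectively. ∎

*Proof of Theorem 2.3.* We begin with the upper bound, which is trivial if $c=\infty$. Let $0<t<1/c$, choose $s>c$ with $ts<1$, and put $Y=f^+/s$. Since $\sum_nP(Y>T_n)<\infty$, we have $PN(Y)<\infty$, and almost surely $\max_{i\le n}Y(X_i)\le T_n$ for large $n$.

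Where $a_nY\ge2$, apply Lemma 5.4 and the bound $u^2e^{tsu}\le Ce^u$. For large $n$ this gives

$$f^2e^{ta_nf^+}\le e^2f^2+CN(Y)\qquad\text{at the points }X_1,\dots,X_n. \tag{5.5}$$

The right side is a fixed integrable function. By the strong law, (5.1) holds almost surely for $\mu_n=\widehat P_n$ and $g_n=tf$. By (5.2) and Chebyshev's exponential inequality, the upper limit is at most $-(tx-t^2\sigma^2/2)$. Optimizing over rational $t<1/c$ gives $-H(x)$.

For the lower bound we use the standard blocking argument (cf. [1, 11]). Let $\mu_n$ satisfy R, and let $k_n'\sim k_n$ and $z\ge0$. We claim that

$$\liminf_nv_n^{-1}\log\mathbb P\Big(\sum_{l\le k_n'}(f(\xi_l)-\mu_nf)\ge zk_na_n\Big)\ge-\frac{z^2}{2\sigma^2}. \tag{5.6}$$

Split the sum into $b_n=\lfloor v_n/r^2\rfloor$ blocks whose lengths differ by at most one. These lengths are asymptotic to $r^2/a_n^2$. By the Lindeberg theorem, the probability that a block sum is at least $zk_na_n/b_n$ tends to $1-\Phi(zr/\sigma)$, where $\Phi$ is the standard normal distribution function. So the left side of (5.6) is at least $r^{-2}\log(1-\Phi(zr/\sigma))$. Letting $r\to\infty$ proves (5.6). With $\mu_n=\widehat P_n$, this settles the case $c=0$.

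Now let $0<s<c$ be rational. Almost surely, $f(X_n)>sT_n$ for infinitely many $n$, and we consider only these $n$. Take $y>0$ and $z\ge0$ with $y+z>x$, and put $j=\lceil yv_n/(s\ell_n)\rceil$. Then

$$j\to\infty,\qquad j=o(k_n),\qquad k_n/n=o(j),\qquad\log(nj/k_n)\sim\ell_n.$$

By (5.3), the index $n$ is drawn exactly $j$ times with probability at least $\exp\{-(y/s+o(1))v_n\}$. Given this event, the other draws $\xi_l$ are i.i.d. with law $\widehat P_{n-1}$, and

$$k_na_nZ_nf=\sum_{l\le k_n-j}\big(f(\xi_l)-\widehat P_{n-1}f\big)+(j-k_n/n)\big(f(X_n)-\widehat P_{n-1}f\big).$$

The last term is at least $(y-o(1))k_na_n$. By (5.6), the upper limit in the theorem is at least $-y/s-z^2/(2\sigma^2)$. It remains to let $s\uparrow c$ and to note that

$$H(x)=\min_{0\le z\le x}\{(x-z)/c+z^2/(2\sigma^2)\}.\qquad∎$$

## 6. Proof of Theorem 3.1

The following lemma requires no moments. It is used again in Section 7.

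**Lemma 6.1.** *Let $k_n/n\to\nu\in(0,\infty)$. Let $\|\cdot\|$ be the supremum norm over a countable class of measurable functions with finite envelope $F$. Fix $\varepsilon,x>0$, and put*

$$M_n=\max_{i\le n}F(X_i),\qquad D_n=\{M_n>\varepsilon T_n,\ \widehat P_nF\le M_n/8\}.$$

*Then, for all $n$ beyond a nonrandom bound, $\mathbb P(\{M_n>\varepsilon T_n\}\setminus D_n)\le e^{-n}$ and*

$$\mathbb P^*(\|Z_n\|\ge x)\ge e^{-5xv_n/\varepsilon}\quad\text{on }D_n.$$

*Proof.* On $\{M_n>\varepsilon T_n\}\setminus D_n$, more than $n/16$ of the values $F(X_i)$ exceed $M_n/16>\varepsilon T_n/16$. This has probability at most $2^nP(F>\varepsilon T_n/16)^{n/16}$, which is eventually below $e^{-n}$.

Fix a sample in $D_n$ and an index $i$ with $F(X_i)=M_n$. Put $j=\lceil4xv_n/(\varepsilon\ell_n)\rceil$. Let $\xi_1,\dots,\xi_{k_n}$ be independent uniform draws from the other $n-1$ observations. Let $Z^{(0)}$ be the value of $Z_n$ for this resample, and let $Z^{(j)}$ be its value after $\xi_1,\dots,\xi_j$ are replaced by $X_i$.

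We have $\mathbb E^*F(\xi_1)\le M_n/8$. By Markov's inequality, with probability at least $3/4$,

$$k_na_n\|Z^{(j)}-Z^{(0)}\|\ge jM_n-\sum_{l\le j}F(\xi_l)\ge jM_n/2\ge2xk_na_n.$$

So at least one of $Z^{(0)}$ and $Z^{(j)}$ has norm at least $x$ with probability at least $3/8$. Their laws are those of $Z_n$ given that the index $i$ is drawn $0$ times and $j$ times respectively. By (5.3), each of these two events has probability at least $\exp\{-(4x/\varepsilon+o(1))v_n\}$. ∎

*Necessity.* Suppose that $nP(|f|>\varepsilon T_n)\ge e^{-Lw_n}$ for some $L>0$ and infinitely many $n$. Apply Lemma 6.1 to the class $\{f\}$. For such $n$, $\mathbb P(D_n)\ge\frac12e^{-Lw_n}-e^{-n}$. Since $w_n=o(n)$,

$$\limsup_nw_n^{-1}\log\mathbb P(|Z_nf|\ge x)\ge-L-5\nu x/\varepsilon.$$

The joint MDP bounds the left side by $-\nu x^2/(2Pf^2+1)$. For large $x$ this is a contradiction.

*Sufficiency.* By Lemma 5.1 it is enough to prove the LDP for $(Z_nf,U_nf)$ with $f\in\Theta^d$. The function $|f|$ also satisfies (3.1). Call a sequence of events $E_n$ *negligible* if $w_n^{-1}\log\mathbb P(E_n)\to-\infty$.

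*Step 1: tails of $P$.* Let $\beta\ge2$, $1\le u\le\ell_n/\beta$, and $m=N(\beta u/a_n)$. Since $w_{m-1}\ge w_m/2$, condition (3.1) and Lemma 5.4 give, for large $n$,

$$P(a_n|f|>u)\le P(\beta|f|>T_{m-1})\le m^{-1}e^{-w_m}\le a_n^2\exp(-\beta u-e^{\beta u}). \tag{6.1}$$

For $\ell_n/\beta\le u\le w_n$, condition (3.1) gives $P(a_n|f|>u)\le n^{-1}e^{-\beta w_n}\le a_n^2e^{-\beta u}$. So Lemma 5.2(i) applies to $n$ draws from $\mu_n=P$. Hence $U_nf$ satisfies the LDP with speed $w_n$ and rate function $I_f$.

*Step 2: tails of $\widehat P_n$.* We show that, for each $\lambda\ge2$, the failure of

$$\widehat P_n(a_n|f|>u)\le a_n^2e^{-\lambda u}\quad\text{for all }u\ge1 \tag{6.2}$$

is negligible. It suffices to consider integer $u$, with $2\lambda$ in place of $\lambda$.

Take $\beta\ge4\lambda$. The event $\{\beta\max_{i\le n}|f(X_i)|>T_n\}$ is negligible by (3.1). Outside it, only $u<\ell_n/\beta$ need be considered. A binomial variable with mean $np$ exceeds $b>0$ with probability at most $(enp/b)^b$. Take $b=w_ne^{-2\lambda u}$. By (6.1), the probability of failure at $u$ is at most

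$$\exp(-be^{\beta u})\le\exp(-w_ne^{\beta/2}).$$

There are at most $\ell_n$ values of $u$, and $\beta$ is arbitrary. This proves the claim.

*Step 3: moments.* Let $h$ be one of the functions $f_i$, $f_if_j$ or $|f|^21\{|f|>K\}$, $K\in\mathbb N$. Put $h_n=h1\{a_n|f|\le1\}$. For large $n$ we have $a_n^2|h_n|\le2$. By dominated convergence, $a_n^2Ph_n^2\to0$ and $Ph_n\to Ph$. So, for every real $t$,

$$Pe^{ta_n^2(h_n-Ph_n)}\le1+C_ta_n^4Ph_n^2=1+o(a_n^2).$$

By Chebyshev's exponential inequality, the events $\{|\widehat P_nh_n-Ph|>\delta\}$ are negligible for each $\delta>0$. Moreover, (6.2) implies

$$\widehat P_n|h-h_n|\le2\sum_{u\ge1}(u+1)^2e^{-\lambda u},$$

and the right side tends to zero as $\lambda\to\infty$.

*Step 4: conclusion.* For integer $\lambda$ and rational $\delta$, Steps 2 and 3 give countably many negligible sequences. Let $B_n$ be the complement of the union of the first $r_n$ of them at stage $n$. If $r_n\to\infty$ slowly enough, then $B_n^c$ is negligible.

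Any choice of one sample from each $B_n$ gives empirical measures that satisfy R and T. By Lemma 5.2(i), the LDP bounds for $\mathbb P^*(Z_nf\in\cdot)$, with speed $w_n$ and rate function $\nu I_f$, therefore hold uniformly on $B_n$.

Conditioning on the sample and using Step 1 gives the joint lower bound for products of open sets and the joint upper bound for products of closed sets. The lower bound extends to all open sets. The upper bound gives exponential tightness, and it extends to compact sets by finite covering. It therefore holds for all closed sets. ∎

## 7. Proof of Theorem 4.1

Since $T_n=o(\sqrt n)$, condition (4.1) implies $PF^2<\infty$.

We use the Efron–Stein inequality [4, Theorem 3.1]. If $Y$ is a function of independent variables, then $\operatorname{Var}Y\le\frac12\sum_i\mathbb E(Y-Y_i')^2$, where $Y_i'$ is obtained by replacing the $i$th variable with an independent copy. Also $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$ for any $Y_i$ that does not depend on the $i$th variable.

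The next proof follows the pattern of the almost sure multiplier central limit theorem of Ledoux, Talagrand and Zinn [12, Chapter 10] and its use in [10]. It also uses the self-bounding property of conditional averages; see [4] and, for the bootstrap, [14].

**Lemma 7.1.** *In the setting of Theorem 4.1, let $PF^2<\infty$.*

(i) *If $\|Z_n\|\to0$ in unconditional probability, then $\|U_n\|\to0$ in probability.*

(ii) *If $\|U_n\|\to0$ in probability, then $\mathbb E\|U_n\|\to0$, and $\mathbb E^*\|Z_n\|\to0$ almost surely.*

*Proof.* Let $W_i$ be the number of times the index $i$ is drawn. Then

$$k_na_nZ_n=\sum_i(W_i-k_n/n)\delta_{X_i},\qquad\operatorname{Var}W_i\le k_n/n.$$

Apply the Efron–Stein inequality to the observations and the drawn indices. It gives $\operatorname{Var}\|Z_n\|\le4PF^2/v_n$ and $\operatorname{Var}\|U_n\|\le2PF^2/w_n$. So, for both norms, convergence to zero in probability is equivalent to convergence to zero in mean.

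(i) Put $s(m)=\mathbb E\|\sum_{i\le m}\delta_{X_i}\|$. By exchangeability and Jensen's inequality, $s(m)\ge ms(n)/n$ for $m\le n$. Given the $W_i$, the terms with $W_i>0$ are centered and independent of the rest, so Jensen's inequality allows us to remove them. Thus

$$\mathbb E\|Z_n\|\ge\frac{\mathbb E\,s(\#\{i:W_i=0\})}{na_n}\ge(1-1/n)^{k_n}\,\mathbb E\|U_n\|.$$

The factor $(1-1/n)^{k_n}$ tends to $e^{-\nu}$, which proves (i).

(ii) Let $\eta_i$ be independent differences of two independent Poisson variables with mean $1/2$, independent of the sample. Put

$$\Psi_n=\mathbb E^*\Big\|\sum_{i\le n}\eta_i\delta_{X_i}\Big\|.$$

With independent random signs $\epsilon_l$, put $r_n(m)=\mathbb E^*\|\sum_{l\le m}\epsilon_l\delta_{X_l^*}\|$. This function of $m$ is nondecreasing and subadditive. Its average over a Poisson number $m$ with mean $n$ equals $\Psi_n$. By symmetrization,

$$k_na_n\mathbb E^*\|Z_n\|\le2r_n(k_n)\le2\lceil k_n/n\rceil r_n(n)\le C\Psi_n.$$

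Since $\Psi_n$ is nondecreasing and $a_n$ is nonincreasing, it suffices to prove that $\Psi_n=o(na_n)$ almost surely along the powers of $2$.

We have $s(m)/\sqrt m=o(\sqrt{w_m})$ and $w_m\uparrow\infty$. So $\kappa_n=\max_{m\le n}s(m)/\sqrt m$ is $o(\sqrt{w_n})$. Writing $\eta_i=\sum_{q\ge1}(1\{\eta_i\ge q\}-1\{\eta_i\le-q\})$, we obtain

$$\mathbb E\Psi_n\le2\kappa_n\sum_{q\ge1}\sqrt{n\,\mathbb P(\eta_1\ge q)}=o(na_n). \tag{7.1}$$

Define $\Psi$ in the same way as $\Psi_n$, but omit the terms with $F(X_i)>\sqrt n$. Then $\Psi\le\Psi_n$. Since $PF^2<\infty$, almost surely $\Psi=\Psi_n$ for large $n$. Let $\Psi^{(i)}$ omit the $i$th term as well, and put

$$d_i=\Psi-\Psi^{(i)},\qquad F_i=F(X_i)1\{F(X_i)\le\sqrt n\},\qquad V=\sum_id_i^2.$$

Since $\mathbb E\eta_i=0$ and $\mathbb E|\eta_i|\le1$, we have $0\le d_i\le F_i$. For vectors with sum $y=\sum_{i\le n} y_i$, the triangle inequality gives $(n-1)\|y\|\le\sum_i\|y-y_i\|$. Hence $\sum_id_i\le\Psi$. By the Cauchy–Schwarz inequality,

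$$V^2\le\Psi\sum_iF_i^3\le\sum_i(\Psi^{(i)}+\sqrt n)F_i^3.$$

The variable $\Psi^{(i)}$ is independent of $X_i$. Using (7.1) and $\sqrt n\le na_n$, we get, for large $n$,

$$\mathbb EV^2\le2n^2a_nP[F^3;F\le\sqrt n].$$

Put $Q=(\Psi-\mathbb E\Psi)_+^2$ and $Q_i=(\Psi^{(i)}-\mathbb E\Psi)_+^2$. Then $0\le Q-Q_i\le2\sqrt Q\,d_i$. The Efron–Stein inequality gives $\mathbb EQ\le\mathbb EV$ and $\operatorname{Var}Q\le4\mathbb E(QV)$. Hence

$$\mathbb EQ^2\le\mathbb EV^2+4(\mathbb EQ^2\,\mathbb EV^2)^{1/2},$$

so $\mathbb EQ^2\le25\,\mathbb EV^2$. Therefore

$$\mathbb P(\Psi>\mathbb E\Psi+\delta na_n)\le50\,\delta^{-4}n^{-1/2}P[F^3;F\le\sqrt n].$$

The sum of the right side over the powers of $2$ is at most $C\delta^{-4}PF^2$. The Borel–Cantelli lemma and (7.1) complete the proof. ∎

*Proof that* (a) *implies* (b). The function $I$ is homogeneous of degree two and has bounded level sets. So $I(z)\ge\kappa\|z\|^2$ for some $\kappa>0$. Hence, almost surely, for all $x>0$,

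$$\limsup_nv_n^{-1}\log\mathbb P^*(\|Z_n\|\ge x)\le-\kappa x^2. \tag{7.2}$$

If the series in (4.1) diverges for some $\varepsilon$, then almost surely $F(X_n)>\varepsilon T_n$ infinitely often. By Lemma 6.1, the events $D_n$ then occur infinitely often, and $\kappa x^2\le5x/\varepsilon$ for all $x$. This is impossible, so (4.1) holds and $PF^2<\infty$.

Consequently, $(Jh)(f)=P(fh)$ defines a bounded operator $J:L^2(P)\to\ell^\infty(\mathcal C)$. It is compact because the level sets of $I$ are compact. By Schauder's theorem its adjoint is compact. The adjoint maps the evaluation functional at $f$ to $f$, so $\mathcal C$ is totally bounded in $L^2(P)$.

Finally, (7.2) implies that $\|Z_n\|\to0$ in probability. By Lemma 7.1(i), $\|U_n\|\to0$ in probability.

*Proof that* (b) *implies* (a). Fix a rational $\delta>0$. Choose a map $\pi:\mathcal C\to\mathcal C$ with finite range such that $P(f-\pi f)^2\le\delta^2$ for all $f$. Put

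$$(\Pi z)(f)=z(\pi f),\qquad\mathcal D=\{f-\pi f:f\in\mathcal C\},\qquad A_n=\{a_nF>\delta\}.$$

We show that, almost surely, for all $r>0$,

$$\limsup_nv_n^{-1}\log\mathbb P^*\big(\|Z_n-\Pi Z_n\|>2\delta(\sqrt r+r)\big)\le-r. \tag{7.3}$$

We have $\|Z_n-\Pi Z_n\|\le L_n+L_n'$, where

$$L_n=\sup_{g\in\mathcal D}|Z_n(g1_{A_n})|,\qquad L_n'=\sup_{g\in\mathcal D}|Z_n(g1_{A_n^c})|.$$

*Large values.* By (4.1), inequality (5.5) applies to $F$ with every $t>0$. So, almost surely, $\widehat P_n[F^2e^{ta_nF};A_n]\to0$ for all $t>0$. Also

$$L_n\le2a_n^{-1}(P_n^*+\widehat P_n)(F1_{A_n}).$$

It follows that $\mathbb E^*L_n\le4\delta^{-1}\widehat P_n[F^2;A_n]\to0$, and that for every $\lambda>0$

$$v_n^{-1}\log\mathbb E^*e^{\lambda v_nL_n}\le\delta^{-2}\widehat P_n[F^2e^{2\lambda a_nF};A_n]+o(1)\to0.$$

Thus $v_n^{-1}\log\mathbb P^*(L_n>x)\to-\infty$ for every $x>0$.

*Small values.* By Lemma 7.1, $\mathbb E\|\widehat P_n-P\|\to0$. The norms $\|\widehat P_n-P\|$ form a reverse submartingale, so $\mathcal C$ is a Glivenko–Cantelli class. A continuous function of finitely many Glivenko–Cantelli classes is again such a class, provided it has an integrable envelope [17, Theorem 3]. Apply this to $\{(f-f')^2:f,f'\in\mathcal C\}$, which has envelope $4F^2$. It follows that, almost surely, $\sup_{\mathcal D}\widehat P_ng^2\le2\delta^2$ for large $n$. By Lemma 7.1 again,

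$$\mathbb E^*L_n'\le2\mathbb E^*\|Z_n\|+\mathbb E^*L_n\to0\quad\text{almost surely}.$$

We now use Bousquet's inequality [5]. Let $\zeta=\sup_g|\sum_{l\le k}g(\xi_l)|$, where the $\xi_l$ are i.i.d. and $g$ runs over a countable class of centered functions with $|g|\le b$ and variance at most $s^2$. Then

$$\mathbb P\Big(\zeta\ge\mathbb E\zeta+\sqrt{2y(ks^2+2b\,\mathbb E\zeta)}+by/3\Big)\le e^{-y},\qquad y>0.$$

Apply it conditionally to $\zeta=k_na_nL_n'$, with $b=4\delta/a_n$, $s^2=2\delta^2$ and $y=rv_n$. We get

$$\mathbb P^*\big(L_n'\ge2\delta\sqrt r+4\delta r/3+o(1)\big)\le e^{-rv_n}.$$

Together with the bound for $L_n$, this proves (7.3).

*Conclusion.* The level set $K_r=\{I\le r\}$ is the image under $J$ of the closed ball of radius $\sqrt{2r}$ in $L^2(P)$. The operator $J-\Pi J$ has norm at most $\delta$, and $\Pi J$ has finite rank. So $J$ is a compact operator and $K_r$ is compact.

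By (4.1) and Section 5, conditions R and T hold almost surely for each finite subset of $\mathcal C$. Hence, almost surely, for all rational $\delta$, the conditional laws of $\Pi Z_n$ satisfy the LDP with a rate function whose level sets are $\Pi K_r$.

Given $r,x>0$, choose $\delta$ with $2\delta(\sqrt{r+1}+r+1)<x$. Then $\|z-\Pi z\|<x$ on $K_r$. By (7.3), the events $E_n=\{\|Z_n-\Pi Z_n\|>x\}$ satisfy $\limsup_n v_n^{-1}\log\mathbb P^*(E_n)\le-r-1$. For $z\in K_r$ we have

$$\{\operatorname{dist}(Z_n,K_r)\ge3x\}\subset E_n\cup\{\operatorname{dist}(\Pi Z_n,\Pi K_r)\ge x\},$$

$$\{\|\Pi Z_n-\Pi z\|<x\}\subset E_n\cup\{\|Z_n-z\|<3x\}.$$

A closed set on which $I>r$ lies at a positive distance from $K_r$, so the first inclusion gives the upper bound. The second gives the lower bound for balls, and hence for all open sets. ∎

## References

1. A. de Acosta, Moderate deviations and associated Laplace approximations for sums of independent random vectors. *Trans. Amer. Math. Soc.* 329 (1992), 357–375.
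2. A. de Acosta, On large deviations of empirical measures in the τ-topology. *J. Appl. Probab.* 31A (1994), 41–47.
3. M. A. Arcones, Moderate deviations of empirical processes. In *Stochastic Inequalities and Applications*, Birkhäuser, 2003, 189–212.
4. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
5. O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334 (2002), 495–500.
6. N. R. Chaganty, R. L. Karandikar, Some properties of the Kullback–Leibler number. *Sankhyā A* 58 (1996), 69–80.
7. A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
8. P. Eichelsbacher, M. Löwe, Moderate deviations for i.i.d. random variables. *ESAIM Probab. Stat.* 7 (2003), 209–218.
9. M. S. Ermakov, Large deviation principle for moderate deviation probabilities of bootstrap empirical measures. arXiv:1206.1459; *Zap. Nauchn. Sem. POMI* 412 (2013), 138–180. Theorem numbers refer to the arXiv version.
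10. E. Giné, J. Zinn, Bootstrapping general empirical measures. *Ann. Probab.* 18 (1990), 851–869.
11. M. Ledoux, Sur les déviations modérées des sommes de variables aléatoires vectorielles indépendantes de même loi. *Ann. Inst. H. Poincaré Probab. Statist.* 28 (1992), 267–280.
12. M. Ledoux, M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
13. D. Li, A. Rosalsky, D. K. Al-Mutairi, A large deviation principle for bootstrapped sample means. *Proc. Amer. Math. Soc.* 130 (2002), 2133–2138.
14. G. Maillard, A. Saumard, Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.
15. F. Merlevède, M. Peligrad, Functional moderate deviations for triangular arrays and applications. arXiv:0805.0617.
16. J. Trashorras, O. Wintenberger, Large deviations for bootstrapped empirical measures. *Bernoulli* 20 (2014), 1845–1878.
17. A. W. van der Vaart, J. A. Wellner, Preservation theorems for Glivenko–Cantelli and uniform Glivenko–Cantelli classes. In *High Dimensional Probability II*, Birkhäuser, 2000, 115–133.
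18. A. T. A. Wood, Bootstrap relative errors and sub-exponential distributions. *Bernoulli* 6 (2000), 809–834.
19. L. Wu, Large deviations, moderate deviations and LIL for empirical processes. *Ann. Probab.* 22 (1994), 17–27.

**Summary.** We give necessary and sufficient conditions for the moderate deviation principle for bootstrap empirical measures: conditionally on the sample, jointly with the empirical measure, and uniformly over a class of functions. The critical size of an observation is $a_n^{-1}\log(na_n^2)$. When the sample maximum reaches this size, the upper exponent of the bootstrap tail changes from a quadratic function to an explicit function that is first quadratic and then linear.
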